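\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The exact local stability threshold of a service system with on-demand agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the service system of Nguyen and Stolyar, in which agents are invited on demand by a feedback scheme with gains $\gamma$ and $\epsilon$. Invitations are accepted at rate $\beta$, services end at rate $\mu$, an agent returns after a service with probability $\alpha\in(0,1)$, and nobody abandons. Near equilibrium the fluid limits follow a three-dimensional switched linear system. The known conditions for its stability are only sufficient, and they require both constituent matrices to be Hurwitz.

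We determine the stability region exactly. For all values of the other parameters there is a critical gain $\gamma_c$, the unique root of an explicit equation, such that the switched system is exponentially stable if and only if $\gamma>\gamma_c$. It has periodic solutions at $\gamma_c$, and below $\gamma_c$ all solutions outside two half-lines grow exponentially. The critical gain is always strictly smaller than the Hurwitz threshold, and the ratio of the two tends to $1/2$ as $\epsilon\to\infty$. Local stability holds for every $\epsilon>0$ if and only if $\gamma\ge\alpha\mu/(2\beta)$.
\end{abstract}

\section{Introduction}

Consider a service system whose servers, called agents, are invited when they are needed. An invited agent arrives after a random delay, and after each service it may stay or leave. A feedback scheme adjusts the number of pending invitations, with gain $\gamma$ on the increments of the queue and gain $\epsilon$ on its value. The question is which gains drive the customer and agent queues to zero.

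Pang and Stolyar \cite{PS} analyzed the scheme when agents always leave after one service. Nguyen and Stolyar \cite{NS1} allowed agents to return. Away from a reflecting boundary, their fluid limits obey one linear system, with matrix $A^+$, when agents wait, and another, with matrix $A^-$, when customers wait. They call the model \emph{locally stable} if all solutions of this switched system tend to the origin. The matrix $A^+$ is always Hurwitz, while $A^-$ is Hurwitz only when $\gamma$ exceeds a value $\gamma_H$.

The main results of \cite{NS1} are two sufficient conditions for local stability, obtained from common quadratic Lyapunov functions. The sequel \cite{NS2} adds abandonment and gives the best explicit conditions that we know of. Without abandonment, they say that either of
\begin{equation}\label{old}
\gamma>\max\Big\{\frac{\alpha\mu}{\beta},\sqrt{\frac{(2-\alpha)\epsilon}{\beta}}\Big\},
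\qquad
\gamma>\frac{(\alpha+\sqrt{\alpha^2+4\alpha})\,\mu}{2\beta}
\end{equation}
is sufficient. A common Lyapunov function cannot exist unless $\gamma>\gamma_H$. Conjecture 2 of \cite{NS1} states that $\gamma>\gamma_H$ is enough. Conjecture 3 states that both stability and instability occur when $A^-$ is not Hurwitz.

We solve the local stability problem for the model of \cite{NS1}. The set of stabilizing gains is a half-line $(\gamma_c,\infty)$ with $0<\gamma_c<\gamma_H$, and $\gamma_c$ is the unique root of an explicit equation (Theorem \ref{t1}). Both conjectures follow. We also bound $\gamma_c$ and find its asymptotics in $\epsilon$ (Theorem \ref{t2}). As a result, the exact condition for local stability at every $\epsilon$ is $\gamma\ge\alpha\mu/(2\beta)$. This bound is less than a third of the $\epsilon$-free bound in \eqref{old}.

Two ingredients come from control theory. First, sufficiency of the Hurwitz condition is an instance, for a piecewise linear nonlinearity, of Kalman's problem in dimension three, which was solved by Barabanov \cite{Bar}. We claim no novelty for this part, and include a short proof by a Lyapunov function of the classical type for third-order equations. Second, Carmona, Freire, Ponce and Torres \cite{C1,C2} reduced two-zone homogeneous systems in $\mathbb R^3$ to maps of slopes, and studied the resulting invariant cones. Huan and Yang \cite{HY} wrote out the equations for a cone to carry periodic orbits. Lemmas \ref{pass} and \ref{cone} below are a self-contained version of this theory for our system. Formula \eqref{Fprime} parallels the description of planar half-maps in \cite{CF}.

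That theory gives a test for one parameter set at a time. It does not say how the outcome depends on $\gamma$, and this dependence is the main issue here. We show that the growth factor on the cone has a negative derivative in $\gamma$ whenever the factor equals one. The proof combines a residue formula for the derivative with a priori bounds on periodic solutions.

\subsection{Organization of the paper}

Section \ref{s2} recalls two standard facts, Section \ref{s3} describes the model, and Section \ref{s4} states the results. Section \ref{s5} analyzes the return map of the switched system. The two theorems are proved in Sections \ref{s6} and \ref{s7}. Sections \ref{s8} and \ref{s9} contain examples and conclusions.

\subsection{Basic notation and conventions}

We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. A prime denotes the derivative of a function in its argument, and a dot denotes the derivative in the parameter $g$ of Section \ref{s4}. We omit the subscript $\pm$ when a statement applies to both signs or the sign is clear. The gain $\gamma$ may be any positive real number.

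\section{Some background facts}\label{s2}

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real parts. A system $U'=f(U)$ is \emph{exponentially stable} if there are $C,c>0$ such that $\|U(t)\|\le Ce^{-ct}\|U(0)\|$ for all solutions and all $t\ge0$.

\begin{prop}[Routh--Hurwitz]\label{RH}
Let $a,b,k>0$. All roots of $s^3+as^2+bs+k$ have negative real parts if and only if $ab>k$.
\end{prop}

\begin{prop}\label{hom}
Let $f$ be Lipschitz and positively homogeneous of degree one. If every solution of $U'=f(U)$ tends to zero, then the system is exponentially stable.
\end{prop}

\begin{proof}
By continuity in the initial state and compactness of the unit sphere, there is $T_0$ such that every solution satisfies $\|U(t)\|\le\|U(0)\|/2$ at some $t\in[1,T_0]$. Iterate, and use Gronwall's inequality between these times.
\end{proof}

\section{Model and algorithm}\label{s3}

The model is that of \cite{NS1}. Customers arrive in a Poisson stream, and each pending invitation is accepted at rate $\beta>0$. A waiting customer and a waiting agent are matched at once and start an exponential service of rate $\mu>0$. Afterwards the customer leaves, and the agent becomes available again with probability $\alpha\in(0,1)$.

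Let $X$ be the number of pending invitations, $Y$ the agent queue minus the customer queue, and $W$ the total number of customers and agents present. The scheme changes $X$ by $-\gamma\,\Delta Y$ at each jump of $Y$. It also gives $X$ a drift $-\epsilon Y$, where $\epsilon>0$, and keeps $X$ nonnegative.

Let the arrival rate be $\lambda$ times a scale parameter that tends to infinity. By \cite[Theorem 1]{NS1}, the centered and scaled processes have locally Lipschitz subsequential limits $(x,y,w)$, called \emph{fluid limits}. They satisfy $x\ge x_{\min}=-\lambda(1-\alpha)/\beta$ and, almost everywhere on $\{x>x_{\min}\}$,
\begin{equation}\label{sys}
x'=-\gamma y'-\epsilon y,\qquad
y'=\beta x+\tfrac12\alpha\mu(w-|y|),\qquad
w'=\beta x+\tfrac12(\alpha-2)\mu(w-|y|).
\end{equation}
When $x=x_{\min}$, the right side of the first equation is replaced by its positive part.

Regard \eqref{sys} as a system on all of $\mathbb R^3$. It is linear on $\{y\ge0\}$ and on $\{y\le0\}$, with matrices $A^+$ and $A^-$. The model is \emph{locally stable} if all solutions of \eqref{sys} tend to zero, and \emph{globally stable} if all fluid limits do.

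\section{Main results}\label{s4}

Introduce the dimensionless parameters
\[
g=\frac{\beta\gamma}{\mu},\qquad k=\frac{\beta\epsilon}{\mu^2},\qquad b=k+g,\qquad a_+=g+1,\qquad a_-=g+1-\alpha .
\]
The characteristic polynomials of $A^\pm/\mu$ are $P_\pm(s)=s^3+a_\pm s^2+bs+k$, so
\[
P_+(s)=(s+1)(s^2+gs+k),\qquad P_-(s)=P_+(s)-\alpha s^2 .
\]
Let $g_H$ be the positive root of $(g+1-\alpha)(k+g)=k$, and put $\gamma_H=\mu g_H/\beta$. By Proposition \ref{RH}, $A^-$ is Hurwitz if and only if $\gamma>\gamma_H$.

Suppose that $0\le g\le g_H$. Lemma \ref{roots} shows that $P_\pm$ has one real root $-m_\pm$ and two roots $\zeta_\pm,\bar\zeta_\pm$, where $\zeta_\pm=\rho_\pm+i\omega_\pm$ and $\omega_\pm>0$. Here $m_+=1$ and $\nu:=m_-\in(0,1)$. Put $K=|\zeta_-|^2$ and $c_\pm=(m_\pm+\rho_\pm)/\omega_\pm$. For real $\sigma$ define
\[
Q_\pm(\sigma)=|\sigma+\zeta_\pm|^2,\qquad
\theta_\pm(\sigma)=\arg(\sigma+\zeta_\pm)\in(0,\pi),\qquad
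\Psi_\pm(\sigma)=\frac{m_\pm-\sigma}{|\sigma+\zeta_\pm|}\,e^{c_\pm\theta_\pm(\sigma)} .
\]
By Lemma \ref{cone}, the equations
\begin{equation}\label{fix}
\Psi_+(\sigma_1)=-e^{-\pi c_+}\Psi_+(\sigma_0),\qquad
\Psi_-(\sigma_0)=-e^{-\pi c_-}\Psi_-(\sigma_1)
\end{equation}
have exactly one solution $(\sigma_0,\sigma_1)$, and it can be found by iteration from any starting point. Define $M=M(g)$ by
\begin{equation}\label{M}
\log M=\pi\Big(\frac{\rho_+}{\omega_+}+\frac{\rho_-}{\omega_-}\Big)
+(1-\nu)\int_{\sigma_0}^{\sigma_1}\frac{K(K-\sigma)}{Q_+(\sigma)Q_-(\sigma)}\,d\sigma .
\end{equation}
Finally, let $\Gamma$ consist of the origin, the half-line of real eigenvectors of $A^+$ with $y>0$, and the half-line of real eigenvectors of $A^-$ with $y<0$. Solutions that start in $\Gamma$ stay there and tend to zero.

\begin{thm}[Exact stability condition]\label{t1}
Fix $\alpha\in(0,1)$ and $\beta,\mu,\epsilon>0$. The equation $M(g)=1$ has exactly one root $g_c$ in $[0,g_H]$, and $0<g_c<g_H$. Put $\gamma_c=\mu g_c/\beta$.
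\begin{itemize}
\item[(i)] If $\gamma>\gamma_c$, then \eqref{sys} is exponentially stable.
\item[(ii)] If $\gamma=\gamma_c$, then \eqref{sys} has a nonconstant periodic solution. Every solution starting outside $\Gamma$ is bounded and bounded away from zero.
\item[(iii)] If $0<\gamma<\gamma_c$, then every solution starting outside $\Gamma$ grows exponentially.
\end{itemize}
In particular, the model is locally stable if and only if $\gamma>\gamma_c$.
\end{thm}

\begin{thm}[Size of the critical gain]\label{t2}
For all $\alpha\in(0,1)$ and $\beta,\mu,\epsilon>0$ we have $\gamma_c<\alpha\mu/(2\beta)$. With $\alpha,\beta,\mu$ fixed,
\[
\gamma_c\to\frac{\alpha\mu}{2\beta}\quad(\epsilon\to\infty),\qquad
\gamma_c\sim\frac{\alpha\,\epsilon}{\mu(1-\alpha)(1+\sqrt{1-\alpha})}\quad(\epsilon\to0).
\]
The ratio $\gamma_c/\gamma_H$ tends to $1/2$ in the first limit and to $1/(1+\sqrt{1-\alpha})$ in the second.
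\end{thm}

The first corollary is immediate from the two theorems. The second is proved at the end of Section \ref{s6}.

\begin{cor}\label{c1}
The model is locally stable for every $\epsilon>0$ if and only if $\gamma\ge\alpha\mu/(2\beta)$.
\end{cor}

\begin{cor}\label{c2}
If $\gamma\le\gamma_c$, then no fluid limit starting outside $\Gamma$ tends to zero. Hence $\gamma>\gamma_c$ is necessary for global stability.
\end{cor}

\section{Analysis of the return map}\label{s5}

From now on time is measured in units of $1/\mu$. With $p=\beta(x+\gamma y)/\mu$ and $n=(w-y)/2$, system \eqref{sys} becomes
\begin{equation}\label{pyn}
y'=p-gy+\alpha(n-y^-),\qquad p'=-ky,\qquad n'=-n+y^- .
\end{equation}
We also allow $g=0$ here. Put $v=y'$ and $r=p-by$. The map $(x,y,w)\mapsto(y,v,r)$ is a piecewise linear, positively homogeneous homeomorphism. Almost everywhere in time,
\begin{equation}\label{yvr}
y'=v,\qquad v'=r-a(y)v,\qquad r'=-ky-bv,
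\end{equation}
where $a(y)=a_+$ for $y\ge0$ and $a(y)=a_-$ for $y<0$. Direct differentiation gives
\begin{equation}\label{V}
V=\tfrac12\big(r^2+bv^2+2kyv+k\,a(y)y^2\big),\qquad V'=-\big(a(y)b-k\big)v^2 .
\end{equation}

\begin{lem}\label{hur}
If $g>g_H$, then the system is exponentially stable.
\end{lem}

\begin{proof}
Since $a_\pm b>k$, the function $V$ is positive definite and nonincreasing. A solution along which $V$ is constant has $v\equiv0$, hence $r\equiv0$ and $y\equiv0$. Apply LaSalle's principle and Proposition \ref{hom}.
\end{proof}

In the remaining lemmas $0\le g\le g_H$. We write $\rho=\rho_-$ and $d=1-\nu$.

\begin{lem}\label{roots}
The roots of $P_\pm$ are as described in Section \ref{s4}. Moreover $\rho_+=-g/2$, $\rho\ge0$, $c_\pm>0$, and
\begin{gather}
k=\nu K,\qquad g=dK-2\rho\nu,\qquad 2\rho=\alpha-g-d,\label{rel}\\
g<\nu,\qquad 2\rho<\nu,\qquad dQ_-(1)=\alpha<1,\qquad dK<\nu,\label{ineq}\\
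\nu Q_-(\sigma)-Q_+(\sigma)=d\,\sigma(K-\sigma).\label{QQ}
\end{gather}
\end{lem}

\begin{proof}
We have $g^2<a_-b\le k$, so $s^2+gs+k$ has nonreal roots. Since $P_-(-1)=-\alpha<0<P_-(0)$, we can write $P_-(s)=(s+\nu)(s^2-2\rho s+K)$ with $\nu\in(0,1)$. Comparing coefficients gives $a_-=\nu-2\rho$, $b=K-2\rho\nu$ and $k=\nu K$. These imply \eqref{rel} and \eqref{QQ}.

They also give $2\rho(\nu^2+b)=k-a_-b\ge0$, so $\rho\ge0$. Real roots of the quadratic factor would therefore be positive, which is impossible because $P_-$ has positive coefficients. Next, $\nu=a_-+2\rho>g+2\rho$, and in particular $c_\pm>0$. Finally, $P_-(-1)=-\alpha$ reads $d(1+2\rho+K)=\alpha<1$, whence $dK<1-d=\nu$.
\end{proof}

A \emph{crossing} is a time at which $y=0$ and $v\ne0$. Its \emph{slope} is $\sigma=r/v=p/v$. In each half-space consider the polynomial
\[
\ell(s)=r+sv+(s^2+as+b)y .
\]
If $\zeta$ is any root of the corresponding $P$, then \eqref{yvr} shows that $\ell(\zeta)$ evolves as a multiple of $e^{\zeta t}$. At a crossing, $\ell(\zeta)=v(\sigma+\zeta)$.

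\begin{lem}\label{pass}
The function $\Psi$ is a decreasing diffeomorphism of $\mathbb R$ onto $(-1,e^{\pi c})$, and
\begin{equation}\label{Psiprime}
\frac{\Psi'(\sigma)}{\Psi(\sigma)}=-\frac{Q(m)}{(m-\sigma)Q(\sigma)}=-\frac{Q(m)}{P(-\sigma)}\qquad(\sigma\ne m).
\end{equation}
Suppose a solution enters a half-space at a crossing of slope $\sigma$. Then the next zero of $y$ is a crossing. Its slope $F(\sigma)$ and the elapsed time $T$ are given by
\[
\Psi(F(\sigma))=-e^{-\pi c}\Psi(\sigma),\qquad \omega T=\pi+\theta(F(\sigma))-\theta(\sigma).
\]
\end{lem}

\begin{proof}
Let $H(\theta)=e^{c\theta}(c\sin\theta-\cos\theta)$, so that $\Psi(\sigma)=H(\theta(\sigma))$. We have $H'(\theta)=(1+c^2)e^{c\theta}\sin\theta$. Thus $H$ increases from $-1$ to $e^{\pi c}$ on $[0,\pi]$, and decreases to $-e^{2\pi c}$ on $[\pi,2\pi]$. Together with $\theta'(\sigma)=-\omega/Q(\sigma)$, this gives the claims about $\Psi$.

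By linearity of the system in the half-space, we may compute with $v(0)=1$. Let $\zeta$ be the root with positive imaginary part. Linear interpolation of $\ell$ at $\zeta$ and $\bar\zeta$ gives $Q(m)y=\ell(-m)-\re\ell(\zeta)+c\im\ell(\zeta)$. Therefore, with $\theta=\theta(\sigma)$,
\[
Q(m)e^{mt}y(t)=|\sigma+\zeta|\,e^{-c\theta}\,\big[H(\theta+\omega t)-H(\theta)\big].
\]
The first positive zero $T$ is simple and satisfies $\theta+\omega T=\pi+\tilde\theta$ with $\tilde\theta\in(0,\pi)$. Since $H(\pi+\tilde\theta)=-e^{\pi c}H(\tilde\theta)$, we have $H(\tilde\theta)=-e^{-\pi c}H(\theta)$. At time $T$ we have $v<0$ and $\arg\ell(\zeta)=\pi+\tilde\theta$. Hence the new slope has angle $\tilde\theta$.
\end{proof}

The maps $F_\pm$ are decreasing and bounded below, and $F_\pm(m_\pm)=m_\pm$. By \eqref{Psiprime},
\begin{equation}\label{Fprime}
F_\pm'(\sigma)=\frac{P_\pm(-F_\pm(\sigma))}{P_\pm(-\sigma)}\qquad(\sigma\neq m_\pm).
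\end{equation}

\begin{lem}\label{cone}
Equations \eqref{fix} have a unique solution. It is smooth in $g$ and satisfies $\sigma_0<\nu<1<\sigma_1$. Every solution of the system that starts outside $\Gamma$ has infinitely many crossings. The slopes at its upward crossings converge geometrically to $\sigma_0$, and the ratios of successive values of $v$ at these crossings converge geometrically to $M$.
\end{lem}

\begin{proof}
Solutions of \eqref{fix} correspond to fixed points $\sigma_0$ of the bounded increasing map $\Phi=F_-\circ F_+$, with $\sigma_1=F_+(\sigma_0)$. The fixed points form a nonempty compact set. Each has either $\sigma_0<\nu<1<\sigma_1$ or $\sigma_1<\nu<1<\sigma_0$. By \eqref{Fprime},
\[
\Phi'(\sigma_0)=\frac{R(\sigma_0)}{R(\sigma_1)},\qquad
R(\sigma)=\frac{P_-(-\sigma)}{P_+(-\sigma)}=1-\frac{\alpha\sigma^2}{P_+(-\sigma)} .
\]
Here $0<R\le1$ on $(-\infty,\nu)$ and $R>1$ on $(1,\infty)$. So $\Phi'<1$ at fixed points of the first kind, and $\Phi'>1$ at those of the second. The largest fixed point has $\Phi'\le1$, so it is of the first kind. Then all of them are, and since $\Phi'<1$ at each, there is only one. It attracts all orbits of $\Phi$ geometrically, and it is smooth in $g$ by the implicit function theorem.

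Consider a nonzero solution with no crossing. At any zero of $y$ we have $v=0$ and $r\neq0$, so $y$ has a strict local extremum. Thus $y$ never changes sign, and the solution obeys a single linear system. Since $\rho_\pm>-m_\pm$, a nonzero oscillating component would force a sign change. So the solution lies in $\Gamma$. Every other solution has a crossing, and hence infinitely many by Lemma \ref{pass}.

It remains to identify the limiting ratio. Start at a crossing with $v=1$ and slope $\sigma_0$. Let $T_+$ and $T_-$ be the durations of the next two passages. Let $-u$ and $M$ be the values of $v$ at their ends; we check that this $M$ agrees with \eqref{M}. The evolution of $\ell$ gives
\begin{align}
u(\zeta+\sigma_1)&=-e^{\zeta T_+}(\zeta+\sigma_0)&&\text{for every root $\zeta$ of $P_+$},\label{Ep}\\
M(\zeta+\sigma_0)&=-u\,e^{\zeta T_-}(\zeta+\sigma_1)&&\text{for every root $\zeta$ of $P_-$}.\label{Em}
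\end{align}
Take moduli at $\zeta_\pm$, and use $T_\pm=\pi/\omega_\pm\mp\int_{\sigma_0}^{\sigma_1}d\sigma/Q_\pm$. This yields
\[
\log M=\pi\Big(\frac{\rho_+}{\omega_+}+\frac{\rho}{\omega_-}\Big)+\int_{\sigma_0}^{\sigma_1}\Big(\frac{\sigma+2\rho}{Q_-(\sigma)}-\frac{\sigma-g}{Q_+(\sigma)}\Big)d\sigma .
\]
Over the denominator $Q_+Q_-$, the numerator is $k(\sigma+2\rho)-K(\sigma-g)=dK(K-\sigma)$, by \eqref{rel}. This is \eqref{M}. For a general solution, the ratio over one cycle is a smooth positive function of the starting slope, so it converges geometrically to $M$.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s6}

The goal is to show that $\dot M<0$ whenever $M=1$. \emph{In Lemmas \ref{basic}--\ref{Sminus} we assume that $M=1$.} Put
\[
d_0=\nu-\sigma_0>0,\qquad d_1=\sigma_1-\nu>d,\qquad E=e^{-\nu T_-}.
\]
Equations \eqref{Ep} and \eqref{Em} give
\begin{equation}\label{u}
d_0=E\,u\,d_1,\qquad
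u^2=e^{-gT_+}\frac{Q_+(\sigma_0)}{Q_+(\sigma_1)}=e^{-2\rho T_-}\frac{Q_-(\sigma_0)}{Q_-(\sigma_1)} .
\end{equation}
Since $T_->\pi/\omega_-$ and $dK<\nu$, we also have
\begin{equation}\label{nuT}
\nu T_->\pi\nu/\sqrt K>\pi\sqrt{\nu d}.
\end{equation}

\begin{lem}\label{basic}
We have $\sigma_0>0$, $\ \sigma_1-1<1-\sigma_0$, and $d_0<2d/(e^{\nu T_-}-1)$.
\end{lem}

\begin{proof}
Since $M=1$, the solution starting at an upward crossing of slope $\sigma_0$ is periodic. Averaging \eqref{pyn} over a period shows that $y$ and $n-y^-$ have mean zero. Hence so does $p$. The nonconstant function $p$ is largest at the upward crossing, so $p>0$ there, and $\sigma_0>0$.

For $\delta>0$ let $h(\delta)=\log|\Psi_+(1+\delta)|-\log\Psi_+(1-\delta)$. By \eqref{Psiprime},
\[
h'(\delta)=\frac{Q_+(1)}{\delta}\Big(\frac1{Q_+(1+\delta)}-\frac1{Q_+(1-\delta)}\Big)<0,
\]
because $1+\rho_+>0$. Also $h(\infty)=-\pi c_+$, so $h>-\pi c_+$. Taking $\delta=1-\sigma_0$ and comparing with \eqref{fix} gives $\sigma_1<1+\delta$. Equivalently, $d_1<2d+d_0$.

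Finally, $Q_-$ increases on $[0,\infty)$, so $u<1$ by \eqref{u}. Thus $d_0<E(2d+d_0)$, which is the last claim.
\end{proof}

\begin{lem}\label{apriori}
Suppose that $\sigma_0\sigma_1<K$. Then $d_0\le\frac25\nu$, and either $\nu T_->1$ or $d_1\le\nu$.
\end{lem}

\begin{proof}
As $0<\sigma_0<K$, identity \eqref{QQ} gives $Q_+(\sigma_0)\le\nu Q_-(\sigma_0)$. By \eqref{ineq} and $\sigma_1>1$,
\[
Q_-(\sigma_1)\le\sigma_1^2Q_-(1)<\sigma_1^2/d,\qquad
Q_+(\sigma_1)>\sigma_1(\sigma_1-g)>\sigma_1d_1>\max\{d\sigma_1^2,\,d_1^2\}.
\]
Comparing the two expressions for $u^2$, we get $E<e^{-2\rho T_-}<\nu/d^2$. With \eqref{nuT},
\begin{equation}\label{Eb}
E<\min\big\{\nu/d^2,\ e^{-\pi\sqrt{\nu d}}\big\}.
\end{equation}

Let $\nu\le5/8$, and suppose that $d_0>\frac25\nu$, so that $\sigma_0<\frac35\nu$. We have $u^2d_1^2\le Q_+(\sigma_0)\le\sigma_0^2+k$ and $k=\nu K<\nu^2/d$. Hence \eqref{u} gives $d_0/\nu<E\sqrt{9/25+1/d}$. Now \eqref{Eb} gives the following upper bounds:
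\[
\begin{array}{c|ccc}
\text{range of }\nu& E & 1/d & d_0/\nu\\\hline
(0,1/5] & 5/16 & 5/4 & 0.397\\
{[1/5,1/3]} & 0.285 & 3/2 & 0.389\\
{[1/3,5/8]} & 0.228 & 8/3 & 0.397
\end{array}
\]
Each row contradicts $d_0>\frac25\nu$.

Let $\nu\ge5/8$. For $z>0$ we have $e^z-1\ge ze^{z/2}\ge\frac e2z^2$. So Lemma \ref{basic} and \eqref{nuT} give $d_0<4/(e\pi^2\nu)<0.15/\nu<\frac25\nu$.

For the last assertion, if $\nu\le4/5$ then \eqref{Eb} gives $E\le5/16<1/e$. If $\nu>4/5$, then $d_1<2d+d_0<\frac25+\frac25\nu<\nu$.
\end{proof}

It follows that in all cases
\begin{equation}\label{half}
\sigma_0>g/2 .
\end{equation}
Indeed, if $\sigma_0\sigma_1<K$, then $\sigma_0\ge\frac35\nu$ and $\nu>g$. Otherwise $\sigma_0>K/2$ because $\sigma_1<2$, and $K>g$ by \eqref{rel}.

We now compute $\dot M$. Let $\sigma_2=k/(\sigma_0\sigma_1)$ and $\Pi(s)=(s+\sigma_0)(s+\sigma_1)(s+\sigma_2)$. Then
\[
\Pi(s)-P_\pm(s)=s(B+C_\pm s),\qquad C_\pm=\sigma_0+\sigma_1+\sigma_2-a_\pm ,
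\]
with the \emph{same} constant $B$ for both signs. Setting $s=-\sigma_j$ gives
\begin{equation}\label{BC}
B-C_\pm\sigma_j=P_\pm(-\sigma_j)/\sigma_j,\qquad j=0,1 .
\end{equation}
The right side is positive for $j=0$ and negative for $j=1$. Hence $B>0$, $C_\pm>0$, and $\xi_\pm:=B/C_\pm$ lies in $(\sigma_0,\sigma_1)$.

\begin{lem}\label{der}
We have $(B/k)\,\dot M/M=C_+S_++C_-S_-$, where
\[
S_\pm=\sum_{P_\pm(\zeta)=0}\frac{(\zeta+\xi_\pm)(\zeta+1)}{P_\pm'(\zeta)^2}\,G_\pm(\zeta),\qquad
G_\pm(\zeta)=T_\pm\pm\frac{\sigma_1-\sigma_0}{(\zeta+\sigma_0)(\zeta+\sigma_1)} .
\]
\end{lem}

\begin{proof}
Let $D(\zeta)=\dot u/u+\dot\sigma_1/(\zeta+\sigma_1)-\dot\sigma_0/(\zeta+\sigma_0)$. Logarithmic differentiation of \eqref{Ep} and \eqref{Em} gives
\begin{equation}\label{six}
D(\zeta)=\zeta\dot T_++\dot\zeta\,G_+(\zeta),\qquad
\dot M/M-D(\zeta)=\zeta\dot T_-+\dot\zeta\,G_-(\zeta),
\end{equation}
for the roots of $P_+$ and of $P_-$, respectively. Since $\dot P_\pm(s)=s(s+1)$, each root satisfies $\dot\zeta=-\zeta(\zeta+1)/P_\pm'(\zeta)$.

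Give the root $\zeta$ of $P_\pm$ the weight $\kappa_\zeta=-(B+C_\pm\zeta)/(\zeta P_\pm'(\zeta))$. Apply the residue theorem to $(B+C_\pm s)/(sP_\pm(s))$ multiplied by $1$, by $s$, and by $1/(s+\sigma_j)$. Using \eqref{BC}, we obtain for either sign
\[
\sum\kappa_\zeta=\frac Bk,\qquad \sum\kappa_\zeta\zeta=0,\qquad
\sum\frac{\kappa_\zeta}{\zeta+\sigma_j}=\frac{B}{k\sigma_j}-\frac1{\sigma_j^2}\quad(j=0,1).
\]
So $\sum\kappa_\zeta D(\zeta)$ is the same for both signs. Add the six equations \eqref{six} with these weights. The terms in $D$ and $\dot T_\pm$ cancel, and the formula remains.
\end{proof}

To find the signs of $S_\pm$, write, for either half-space,
\[
\theta_j=\theta(\sigma_j),\qquad \theta_*=\theta(m),\qquad
\varphi_0=\theta_0-\theta_*,\qquad \varphi_1=\theta_*-\theta_1,\qquad \Theta=\varphi_0+\varphi_1 .
\]
By \eqref{half}, $0<\theta_1<\theta_*<\theta_0<\pi/2$. Lemma \ref{pass} and the identity $\omega(\sigma_1-\sigma_0)=|\zeta_\pm+\sigma_0||\zeta_\pm+\sigma_1|\sin\Theta$ give
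\begin{equation}\label{G}
\omega_\pm G_\pm(\zeta_\pm)=\pi\mp\Theta\pm\sin\Theta\;e^{-i(\theta_0+\theta_1)} .
\end{equation}
The sine rule gives $\sin\varphi_j=|\sigma_j-m|\sin\theta_*/|\zeta_\pm+\sigma_j|$. Comparing \eqref{Ep} and \eqref{Em} at the real and complex roots, we get $\sin\varphi_1=e^{-(1+\rho_+)T_+}\sin\varphi_0$ for the sign $+$, and $\sin\varphi_0=e^{-(\nu+\rho)T_-}\sin\varphi_1$ for the sign $-$. Therefore
\begin{equation}\label{quarter}
\varphi_1<\pi/4\ \text{ for the sign }+,\qquad \varphi_0<\pi/4\ \text{ for the sign }- .
\end{equation}

\begin{lem}\label{Splus}
$S_+<0$.
\end{lem}

\begin{proof}
The root $-1$ contributes nothing, and $P_+'(\zeta_+)=2i\omega_+(\zeta_++1)$. Thus
\[
S_+=-\frac1{2\omega_+^2}\re\Big[\frac{\zeta_++\xi_+}{\zeta_++1}\,G_+(\zeta_+)\Big].
\]
The real part is affine in $\xi_+$, so it suffices to show that it is positive at $\xi_+=\sigma_1$ and at $\xi_+=\sigma_0$. By \eqref{G}, its values there are positive multiples of
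\[
(\pi-\Theta)\cos\varphi_1+\sin\Theta\cos(\theta_*+\theta_0),\qquad
(\pi-\Theta)\cos\varphi_0+\sin\Theta\cos(\theta_*+\theta_1).
\]
The first is positive by \eqref{quarter}, because $\frac\pi2\cos\frac\pi4>1$. The same argument applies to the second if $\varphi_0\le\pi/4$. If $\varphi_0>\pi/4$, then $\theta_1<\theta_*<\pi/4$, and both of its terms are positive.
\end{proof}

The sum $S_-$ is harder, because the real root can contribute a positive term. That term has the sign of $\eta:=\xi_--\nu\in(-d_0,d_1)$.

\begin{lem}\label{eta}
If $\eta>0$, then $\sigma_0\sigma_1<K$, $\ \eta\le d_0$, and $3\eta d_1\le K$.
\end{lem}

\begin{proof}
Put $z=\sigma_0\sigma_1/K$, so that $\sigma_2=\nu/z$. Evaluating $\Pi-P_-$ at $-\nu$ gives $\nu C_-\eta=d_0d_1(\sigma_2-\nu)$. Thus $\eta>0$ forces $z<1$, and Lemma \ref{apriori} applies. Also $C_-=\sigma_0+d_1+\sigma_2+2\rho>d_1+\nu/z$. Hence
\begin{equation}\label{q}
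q:=\frac{\eta}{d_0}<\frac{d_1(1-z)}{zd_1+\nu}.
\end{equation}

To prove $q\le1$ it suffices to show that $d_1(1-2z)\le\nu$. Let $f=\sigma_1-1$, which lies in $(0,1)$ by Lemma \ref{basic}. Since $\sigma_0\ge\nu/2$ and $dK<\nu$, we have $2z>d\sigma_1$. Therefore
\[
d_1(1-2z)<(d+f)(\nu-df)=d\nu+f(\nu-d^2-df).
\]
The last term is at most $\nu^2$. This is clear if $f\le\nu$. If $f>\nu$, it follows from $\nu-df<\nu^2$ and $f<1$. As $d\nu+\nu^2=\nu$, we get $q\le1$.

By \eqref{q} we also have $qz<1-z$, so $qz\le\min\{z,1-z\}\le1/2$. Since $d_0\le\frac23\sigma_0$ and $d_1<\sigma_1$, it follows that $\eta d_1\le\frac23qzK\le K/3$.
\end{proof}

\begin{lem}\label{Sminus}
$S_-<0$.
\end{lem}

\begin{proof}
Write $T=T_-$, $G=G_-(\zeta_-)$, $\tau=\nu+\rho$ and $L=\zeta_-+\nu=\tau+i\omega_-$. We have $P_-'(-\nu)=|L|^2$ and $P_-'(\zeta_-)=2i\omega_-L$. Therefore
\[
S_-=\frac{\eta d}{|L|^4}\Big(T+\frac1{d_0}+\frac1{d_1}\Big)-\frac1{2\omega_-^2}\re\frac{(L+\eta)(L+d)\,G}{L^2},
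\qquad G=T-\frac{d_0+d_1}{(L-d_0)(L+d_1)} .
\]
Divide $L,\tau,\rho,\nu,\eta,d,d_0,d_1$ by $\omega_-$, divide $K$ by $\omega_-^2$, and multiply $T$ by $\omega_-$. This preserves the sign of $S_-$ and the bounds on $d_0,d_1,\eta,\nu T$ in Lemmas \ref{apriori} and \ref{eta}. About $d$ we use only that $0<d<d_1$. So we may assume that $\omega_-=1$. Then $T=\pi+\Theta$, and $N:=|L|^2=1+\tau^2\ge K$. We have $S_-=-\mathcal W(d)/(2N^2)$, where
\[
\mathcal W(\delta)=\re\big[\bar L^2(L+\eta)(L+\delta)\,G\big]-2\eta\delta\Big(T+\frac1{d_0}+\frac1{d_1}\Big).
\]

First we note that
\begin{equation}\label{chi}
\re(e^{-i\chi}G)=T\cos\chi-\sin\Theta\cos(\chi+\theta_0+\theta_1)>0\qquad\text{for }-\pi/4\le\chi<\pi/2 .
\end{equation}
If $|\chi|\le\pi/4$, this holds because $T\cos\chi>1$. Otherwise $\chi+\theta_0+\theta_1\in(\chi,3\pi/2)$, so its cosine is less than $\cos\chi$.

\emph{Case $\eta\le0$.} The number $\bar L^2(L+\eta)(L+d)$ has argument $-\chi$ with $\chi\in(-\varphi_0,\varphi_1)$. By \eqref{quarter} and \eqref{chi}, the first term of $\mathcal W(d)$ is positive. The second is nonnegative, so $\mathcal W(d)>0$.

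\emph{Case $\eta>0$.} As $\mathcal W$ is affine, it suffices to consider $\delta=0$ and $\delta=d_1$. For $\delta=0$, apply \eqref{chi} with $\chi\in(0,\varphi_1)$. For $\delta=d_1$, expansion gives
\begin{gather*}
\mathcal W(d_1)=T\big[N^2+N\tau(\eta+d_1)+(\tau^2-3)\eta d_1\big]-(d_0+d_1)Z,\\
Z=\frac{2\eta}{d_0}+\tau^2-1+(\eta+d_0)\,\frac{(\tau^2-1)(\tau-d_0)-2\tau}{(\tau-d_0)^2+1}.
\end{gather*}
By Lemmas \ref{apriori} and \ref{eta}, $\eta\le d_0\le\frac25\tau$. If $\tau\le\sqrt3$, the last fraction is nonpositive, so $Z\le N$. If $\tau>\sqrt3$, the fraction is at most $\tau^2/(\tau-d_0)\le\frac53\tau$, so $Z\le N+\frac43\tau^2<3N<N\tau T$. In both cases $Z\le N\max\{1,\tau T\}$.

If $\tau T\ge1$, we use $3\eta d_1\le K\le N$ to get
\[
\mathcal W(d_1)\ge T\big[N^2-3\eta d_1-N\tau d_0\big]\ge TN\tau(\tau-d_0)>0 .
\]
If $\tau T<1$, then $\tau<1/\pi$, and Lemma \ref{apriori} gives $d_1\le\nu\le\tau$. Hence
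\[
\mathcal W(d_1)\ge\pi\big(N^2-\tfrac65\tau^2\big)-\tfrac75\tau N\ge\pi-\tfrac75\tau N>0 .\qedhere
\]
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{t1}]
At a crossing, $V=\frac12v^2(\sigma^2+b)$. So one cycle from slope $\sigma_0$ multiplies the positive value of $V$ by $M^2$. For $g=0$ we have $a_+b=k>a_-b$, and \eqref{V} gives $M>1$. For $g=g_H$ we have $a_+b>k=a_-b$, and \eqref{V} gives $M<1$. By Lemmas \ref{der}, \ref{Splus} and \ref{Sminus}, the smooth function $M-1$ has a negative derivative at each of its zeros. Thus it has exactly one zero $g_c\in(0,g_H)$. It is positive on $[0,g_c)$ and negative on $(g_c,g_H]$.

Let $g\le g_H$, and take a solution starting outside $\Gamma$. By Lemma \ref{cone}, the value of $v$ at its $j$th upward crossing is asymptotic to a positive constant times $M^j$. The slopes converge, and the cycle durations converge to $T_++T_-$. So the norm of the solution during the $j$th cycle is of exact order $M^j$. This gives (ii) and (iii); the periodic solution in (ii) starts at an upward crossing of slope $\sigma_0$. With Proposition \ref{hom} it also gives (i) for $g_c<g\le g_H$. Lemma \ref{hur} covers $g>g_H$.
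\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Suppose a fluid limit tends to zero. Let $t_1$ be the last time at which $x=x_{\min}$, or $t_1=0$ if there is none. After $t_1$ the fluid limit solves \eqref{sys}, so by Theorem \ref{t1} its state at $t_1$ lies in $\Gamma$. On $\Gamma$ the vector field of \eqref{sys} is a negative multiple of the state. If $t_1>0$, then $x(t_1)=x_{\min}<0$, so the $x$-component of the field is positive near time $t_1$. Then $x<x_{\min}$ just before $t_1$, which is impossible. Hence $t_1=0$.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s7}

In this section $g=g_c$, so the estimates of Section \ref{s6} apply. By \eqref{M}, the equation $M=1$ can be written as
\begin{equation}\label{crit}
g-2\rho\,\frac{\omega_+}{\omega_-}=\frac{2d}{\pi}\,J,\qquad
J=\omega_+\int_{\sigma_0}^{\sigma_1}\frac{K(K-\sigma)}{Q_+(\sigma)Q_-(\sigma)}\,d\sigma .
\end{equation}

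\begin{lem}\label{J}
$J<\pi/2$.
\end{lem}

\begin{proof}
Since $Q_-\ge K$ on $[0,\infty)$, we have $J\le\omega_+\int_{\sigma_0}^{\sigma_1}(K-\sigma)^+/Q_+(\sigma)\,d\sigma$. If $K\le1$, this is at most $\theta_+(\sigma_0)-\theta_+(\sigma_1)$, which is less than $\pi/2$ by \eqref{half}.

Let $K>1$. By Lemma \ref{basic}, $[\sigma_0,\sigma_1]$ lies in the interval $[\sigma_0,2-\sigma_0]\subset[0,2]$. This interval has center $1$ and length $l=2(d+d_0)<2d\coth(\nu T_-/2)$. Using $\coth^2z\le1+z^{-2}$, \eqref{nuT} and $dK<\nu$, we get
\[
l^2<4d^2+\frac{16d^2K}{\pi^2\nu^2}<\frac4{(1+K)^2}+\frac5{3K}.
\]
On $[0,2]$, the function $(K-\sigma)^+$ equals $K-\sigma$ if $K\ge2$, and is at most $K(1-\sigma/2)$ if $K\le2$. Also $Q_+\ge\omega_+^2$. Hence $J\le\max\{K-1,K/2\}\,l/\omega_+$. Moreover $\omega_+^2=\nu K-g^2/4>\nu(K-\frac14)$ and $\nu>K/(1+K)$. Combining these bounds,
\[
J^2<\frac{\max\{K-1,K/2\}^2}{K(K-\frac14)}\Big(\frac4{1+K}+\frac{5(1+K)}{3K}\Big).
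\]
For $1<K\le2$ the right side is at most $\frac13(2+\frac{10}3)=\frac{16}9$. For $K\ge2$ it is at most
\[
\frac{4(K-1)}{K(K+1)}+\frac53\le\frac34+\frac53=\frac{29}{12}.
\]
Both bounds are less than $\pi^2/4$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{t2}]
Suppose that $g\ge\alpha/2$. Then $2\rho=\alpha-g-d\le g-d$, and so $\omega_-^2=K-\rho^2>k-g^2/4=\omega_+^2$. The left side of \eqref{crit} is therefore at least $d$. By Lemma \ref{J} the right side is less than $d$, a contradiction. Hence $g_c<\alpha/2$.

Let $k\to\infty$. Then $K\to\infty$ and $d<1/(1+K)\to0$. As $g$ and $\rho$ are bounded, $\omega_+/\omega_-\to1$. For $K\ge2$ we have $0<J<\pi/2$, so \eqref{crit} gives $g-2\rho\to0$. Since $g+2\rho=\alpha-d$, we get $g_c\to\alpha/2$. The equation for $g_H$ gives $g_H\to\alpha$.

Let $k\to0$. Then $g<g_H\sim\alpha k/(1-\alpha)$. From $\nu=a_-+2\rho\ge1-\alpha$ and $\rho^2<K=k/\nu$ we get $\nu\to1-\alpha$ and $K\sim k/(1-\alpha)$. By \eqref{rel},
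\[
2\rho=\frac1{1-\alpha}\Big(\frac{\alpha k}{1-\alpha}-g\Big)+o(k),
\]
and hence $\omega_+/\omega_-\to\sqrt{1-\alpha}$. By \eqref{nuT} and Lemma \ref{basic}, $\sigma_0\to1-\alpha$ and $\sigma_1<2$. So $Q_+Q_-$ is bounded away from zero on $[\sigma_0,\sigma_1]$, and $J=O(k^{3/2})$. Equation \eqref{crit} now gives $g=2\rho\sqrt{1-\alpha}+o(k)$, that is,
\[
\big(1+\sqrt{1-\alpha}\big)\,g_c=\frac{\alpha k}{1-\alpha}+o(k).
\]
Substituting $g=\beta\gamma/\mu$ and $k=\beta\epsilon/\mu^2$ completes the proof.
\end{proof}

\section{Numerical examples}\label{s8}

\begin{exmp}
Take $\alpha=0.8$, $\beta=1$, $\mu=2$ and $\gamma=1$. By Corollary \ref{c1}, the model is locally stable for every $\epsilon>0$. Neither condition in \eqref{old} holds for any $\epsilon$, and $A^-$ is not Hurwitz when $\epsilon\ge14/3$.
\end{exmp}

\begin{exmp}
Example 5 of \cite{NS1} takes $\beta=0.05$, $\mu=0.5$ and $\gamma=\epsilon=1$, so that $g=0.1$ and $k=0.2$. It reports convergence for $\alpha=0.5$ and no convergence for $\alpha=0.9$. In both cases $A^-$ is not Hurwitz. Evaluating \eqref{fix} and \eqref{M} gives the following approximate values, which are not used in any proof:
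\[
\begin{array}{c|cccc}
\alpha&\nu&\sigma_0&\sigma_1&M\\\hline
0.5&0.629&0.62&1.00&0.74\\
0.9&0.469&0.46&1.00&1.3
\end{array}
\]
The two cases fall on opposite sides of the threshold, in agreement with those simulations.
\end{exmp}

\section{Conclusions}\label{s9}

For the model of \cite{NS1}, local stability is decided by a single critical gain, which lies strictly below the Hurwitz threshold. Between the two values, the damping accumulated while agents wait outweighs the growth that occurs while customers wait. The rule $\gamma\ge\alpha\mu/(2\beta)$ is the weakest one that guarantees local stability for every $\epsilon$.

We have shown that $\gamma>\gamma_c$ is necessary for global stability. Its sufficiency, which is Conjecture 1 of \cite{NS1}, is not addressed here. Nor do our results cover the model with abandonment \cite{NS2}. There the two characteristic polynomials in general differ in two coefficients, and Lemmas \ref{cone} and \ref{der} would need new arguments.

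\end{document}
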